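# More Iterations Can Destabilize QPS-r in Input-Queued Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative switching algorithm builds the matching for each time slot in several iterations, each of which can only add edges. The QPS-r algorithm of Gong, Xu, Liu and Maguluri runs $r$ iterations of queue-proportional sampling. It is provably stable below 50% load, by an argument that uses only the first iteration. Further iterations were expected only to help.

We show that they can do substantial harm. Under independent Bernoulli arrivals, there is a traffic pattern on which QPS-1 is stable at every load up to 99%, while QPS-2 is unstable at a load below 70% and QPS-3 at a load below 80%. Moreover, for every finite set $S$ of integers greater than 1, there is admissible traffic under which QPS-r is unstable exactly when $r\in S$. These results concern QPS-r with its original rules: sampling with replacement, and accepting the longest queue. The switches we construct are extremely large.

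## 1. Introduction

A large router or data-center switch typically moves packets through an input-queued crossbar. It has only nanoseconds to match its inputs to its outputs for the next time slot, so practical schedulers build the matching in a few parallel iterations. Since an iteration never removes an edge, the number of iterations is usually seen as a way to trade computation for performance.

### 1.1 The QPS-r Family

Gong, Xu, Liu and Maguluri [1] proposed QPS-r, which runs $r$ iterations of the sampling procedure of [2] at constant cost per port. They proved that it is stable at every load below $1/2$, with a mean delay bound independent of the switch size. These are the guarantees known for maximal matchings [3, 4].

Their proof uses only the first iteration. They remark that $r>1$ should clearly do better, although they obtain no stronger bound, and their simulations favor $r=3$. This suggests two ways to improve their theorem. One is to show that the stability region grows with $r$. The other is to raise the guarantee for $r>1$.

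### 1.2 More Iterations, Less Throughput

We rule out the first improvement and limit the second. Let
$$F_r(x)=\prod_{l=1}^{r}\bigl(1-(1-x)^{l/r}\bigr),$$
and let $\rho_r$ be the root of $x+F_r(x)=1$ in $(0,1)$. Thus $\rho_1=1/2$, $\rho_2\approx0.692$ and $\rho_3\approx0.791$. For every $s\ge2$ and every small $\varepsilon>0$, we construct a pattern of independent Bernoulli arrivals with three properties:

- QPS-s is unstable at some load $\rho<\rho_s+\varepsilon$.
- For every $r<s$, QPS-r is stable at every load up to $1-\varepsilon$.
- For every $r>s$, QPS-r is stable at every load up to $\rho$.

In any given state, QPS-2 serves every queue that QPS-1 would serve with the same random choices. Yet QPS-1 can sustain 1.44 times a load at which QPS-2 fails. By the theorem of [1], this ratio cannot exceed 2.

We do not claim that $\rho_s$ is the exact worst-case throughput of QPS-s. Our switches are also far too large to build or simulate, so the results concern guarantees that hold for all switch sizes.

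Section 2 gives the model and Section 3 the construction. Sections 4 and 5 prove stability for $r\ne s$ and instability for $r=s$. Section 6 discusses related work, and Section 7 concludes.

## 2. Background on Crossbar Scheduling

### 2.1 The Switch and the Algorithm

Input $i$ keeps a virtual output queue (VOQ) of length $q_{ij}$ for output $j$. In each slot this VOQ receives a packet with probability $\lambda_{ij}$, independently of everything else. We ignore VOQs with $\lambda_{ij}=0$.

The *load* is the largest row or column sum of $\Lambda=(\lambda_{ij})$, and the traffic is *admissible* if the load is below 1. The *backlog* of a port is the total length of its VOQs. We write $Q_i$ for the backlog of input $i$, and put $p_{ij}=q_{ij}/Q_i$. The *age* of a VOQ is $q_{ij}/\lambda_{ij}$.

Under QPS-r, each nonempty input $i$ draws $r$ independent samples from the distribution $(p_{ij})_j$. In iteration $l$, each unmatched input proposes to its $l$-th sample. Each unmatched output that receives proposals accepts the one with the longest VOQ, breaking ties at random.

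We call QPS-r *stable* if the empty state is positive recurrent, and *unstable* if it is transient. Every state leads to the empty state. Instability therefore implies that the total backlog tends to infinity almost surely, from every initial state.

**Fact 1** ([1, Lemma 1 and Theorem 1]). *Every QPS-r is stable at every load below $1/2$.*

The departure inequality on which this rests is proved in [1] for QPS-1. It remains true when edges are added to the matching.

### 2.2 Fluid Solutions

The *outcome* of a slot consists of the samples and of the acceptances in each iteration. Its law $P^x$ makes sense for every real state $x\ge0$, and does not change when $x$ is scaled.

A *fluid solution* is a Lipschitz path $q(t)\ge0$, with laws $P_t$, such that for almost every $t$:

- $P_t$ is a mixture of limit points of $P^x$ as $x\to q(t)$;
- $q_{ij}'=\lambda_{ij}-\sigma_{ij}$, where $\sigma_{ij}$ is the $P_t$-probability that VOQ $(i,j)$ is served.

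Under $P_t$, inputs with $Q_i(t)>0$ sample independently with probabilities $p_{ij}(t)$, and outputs respect strict inequalities between VOQ lengths. We assume nothing about ties, or about the sampling distributions of inputs with zero fluid. Statements about derivatives are meant for almost every $t$.

**Lemma 1.** *Fix a compact set $\mathcal K$ of real states and $T,\delta>0$. Start the switch in $L\mathcal K$. With probability $1-O(L^{-1/3})$, its scaled path $q(\lfloor Lt\rfloor)/L$, $t\le T$, stays within $\delta$ of a fluid solution that starts in $\mathcal K$.*

This is standard; see Appendix A.

Let $I_j$ be the probability that output $j$ receives no proposal in the first iteration. We will use the following bounds, the first two for $Q_i>0$:
$$\sigma_{ij}\ge p_{ij}I_j,\qquad \sigma_{ij}\ge p_{ij}\!\!\sum_{i':\,q_{i'j}<q_{ij}}\!\!\sigma_{i'j},\tag{1}$$
$$\sigma_{ij}\le\exp\Bigl(-\!\!\sum_{i':\,q_{i'j}>q_{ij}}\!\!p_{i'j}\Bigr).\tag{2}$$
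For (1), consider the event that no other VOQ at least as long as $(i,j)$ is proposed to $j$ in the first iteration. It is independent of the samples of $i$, and it occurs whenever $j$ gets no first proposal or serves a shorter VOQ. For (2), a first-iteration proposal from a longer VOQ prevents service.

## 3. The Traffic Pattern

### 3.1 Parameters

**Fact 2.** *The sequence $\rho_r$ is strictly increasing, and $\rho_r/r$ is strictly decreasing.*

The proof is in Appendix B. Fix $s\ge2$, and put
$$b=\rho_s,\qquad F=F_s(b)=1-b<0.308,\qquad \omega=(1-b)^{-1/s}-1.$$
Let $\varepsilon>0$ be so small that $\varepsilon<F/4$, that $\rho_s+2\varepsilon<\rho_{s+1}$, and that
$$\chi=\min_{r<s}\frac{\rho_r-\varepsilon}{r(\rho_s+\varepsilon)}>\frac1s.$$
We can then choose a small $c\in(0,1/2)$ and a number $\beta$ with
$$1-(1-c)^{1/s}<\beta<\chi c.\tag{3}$$

Put $\bar g=\varepsilon/3$ and choose $K$ with $\bar g(1+\bar g)^{K-1}\ge4$. Define
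$$T=2^{K+1},\qquad \eta=\frac F{20},\qquad \theta=\frac{\eta}{6KT},\qquad g_\ell=\theta^{K+1-\ell}\bar g\quad(0\le\ell\le K),$$
$$\kappa=\frac{\varepsilon^3g_0}{200T},\qquad u=\frac1e+\kappa,\qquad \zeta=\frac{\kappa^7g_1}{6}.$$
Note that $T>40/\varepsilon^3$. All of these are constants. The sizes depend on one large integer $n$:
$$m=n^2,\qquad v=\beta^m,\qquad k=\lceil 2T/(\omega\zeta v)\rceil,\qquad d=k^{10}.$$

### 3.2 Ports and Rates

There are two *teams* of *groups*, $G_1,\dots,G_K$ and $G'_1,\dots,G'_K$. Each group *holds* all later groups of its own team. The last group of each team holds all groups of the other team.

The $\ell$-th group of either team contains the following ports.

- It has $d$ outputs called *lanes*. Each lane has its own input, called a *blocker*.
- It has one *bank* for each *slope* $g$ in a fixed finite grid from $g_\ell$ to $\bar g$, with spacing at most $\zeta/T$. A bank has $k$ outputs called *hubs*.
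- Each hub has $n$ inputs called *reservoirs* and $m$ inputs called *hammers*. Each hammer has its own *private* output.

The nonzero entries of $\Lambda$ are as follows.

| Input | Output | Rate |
|---|---|---|
| reservoir of slope $g$ | each lane of its group | $(b+g)/d$ |
| reservoir of slope $g$ | its hub | $(b+g-1/e)/n$ |
| hammer | its hub | $u/m$ |
| hammer | its private output | $c$ |
| blocker | its lane | $b$ |
| blocker | each hub of each group that holds its group | $v/d$ |

We add unused ports to make the switch square. The load of $\Lambda$ is $\rho=b+\bar g+\kappa+o(1)$, so $\rho<\rho_s+\varepsilon$ for large $n$. "The pattern at load $\rho'$" means $(\rho'/\rho)\Lambda$.

### 3.3 Why Does an Extra Iteration Hurt?

This subsection is only a guide to the proofs.

A hammer whose hub is congested must still serve its private traffic. With one iteration, it must sample its private output with probability $c$. With $r$ iterations it gets $r$ tries, and a probability of about $c/r$ suffices. More iterations thus make it propose to the hub more often in the *first* iteration. The service left for shorter VOQs at the hub is about $(c/r)^m$. By (3), this is ample for the blockers when $r<s$, and far too little when $r=s$.

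A blocker that is starved at a hub builds up a queue for its lane as well. It then takes priority over the reservoirs there, and each reservoir fails with probability $F$. The reservoirs of slope $g$ fill at rate $g$. When the blockers recover, the reservoirs drain, and they congest their own hub just before they empty. This starves the blockers of the groups they hold.

The groups of a team drain one after another, each for longer than the previous one. The last group fills the other team to at least twice the original scale. When $r>s$, the reservoirs fail too rarely to fill at all.

## 4. Throughput Analysis for $r\ne s$

### 4.1 Preliminaries

In this section $r$ is arbitrary and the load is $\rho'\in[1/2,1-\varepsilon]$. We consider fluid solutions on $[0,T]$ whose initial ages are at most $2T$. Ages grow at rate at most 1, so they never exceed $3T$.

Asymptotic notation refers to $n\to\infty$. It is uniform in $r$, $\rho'$, the ports and the solution. An $o(1)$ in a conclusion may depend on the $o(1)$ terms in the hypotheses. We write $\bar o(1)$ for a function of time whose absolute value has integral $o(1)$. To prove an $o(1)$ bound, we often fix a small $\delta>0$ and let it tend to zero afterwards.

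**Fact 3.** *While a hammer has backlog above $m^{-1/2}$, or a lane has backlog above $d^{-1/2}$, that backlog falls at rate at least $\varepsilon/2$.*

Indeed, a hammer's hub VOQ has length $O(1/m)$, so such a hammer samples its private output with probability $1-o(1)$. The reservoirs' VOQs at a lane total $O(nk/d)$, and a blocker's hub VOQs total $O(1/d)$. So the blocker of such a lane samples it with probability $1-o(1)$.

A solution is *tame* once all hammers and lanes are within the bounds of Fact 3. It then remains tame. Lemmas 2–10 concern tame solutions.

We identify a blocker with its lane $w$. Let $q_w$ be the length of its lane VOQ, let $B_w$ be the total length of its hub VOQs, and put $p_w=q_w/(q_w+B_w)$. The *signal* of a group is
$$M=\omega\sum_wB_w.$$
Finally, put $r'=\min(r,s+1)$, $b'=b\rho'/\rho$ and $\hat p=1-(1-b')^{1/r'}$.

### 4.2 Blockers and Reservoirs

**Lemma 2.** *(a) Except during a total time $o(1)$, each blocker is empty or has $p_w\le\hat p+o(1)$. We call it* regular *at such times.*

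*(b) If $r=s$, then after an initial time $o(1)$ every nonempty blocker has $p_w\ge\hat p-o(1)$.*

*Proof.* Let $\psi_w$ be the probability that blocker $w$ is matched to a hub, plus the probability that its lane is matched to a reservoir. Counting the available fluid gives $\int\psi_w=O(nk/d)$. The service rate of a nonempty blocker's lane VOQ lies between $1-(1-p_w)^{r'}-\psi_w$ and $1-(1-p_w)^r$.

For (a), let $f=q_w-(\hat p+\delta)(q_w+B_w)$. While $f>0$, we have $f'\le-c_\delta+\psi_w$ for a constant $c_\delta>0$. Initially $f\le d^{-1/2}$. Hence $f>0$ only for a total time $o(1)$.

For (b), let $f=(\hat p-\delta)(q_w+B_w)-q_w$. Initially $f\le O(1/d)$. While $f>0$, we have $f'\le-c_\delta+O(1/d)$. ∎

For a reservoir $i$, call lane $w$ *blocked* if $q_w>q_{iw}$ and *free* if $q_w<q_{iw}$. For a set $H$ of lanes, put $\pi_H=\sum_{w\in H}p_{iw}$ and $\sigma_H=\sum_{w\in H}\sigma_{iw}$.

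**Lemma 3.** *Fix $\delta>0$, and suppose that reservoir $i$ has $Q_i\ge\delta$.*

*(a) The probability that its first proposal goes to a free lane and is rejected is $o(1)$.*

*(b) If all blockers of its group are nonempty, it is matched to a lane with probability at least $1-F_{r'}(b')-\bar o(1)$.*

*(c) If in addition $r=s$, $\rho'=\rho$, and all lanes of $H$ are blocked, then $\sigma_H\le(1-F)\pi_H+\bar o(1)$.*

*Proof.* Each lane is sampled with probability $O(1/d)$, and the hub with probability $o(1)$. There are $O(nk)$ reservoirs. So with probability $1-o(1)$, the first $r'$ samples of $i$ are distinct lanes, and none of them is among the first $r'$ samples of another reservoir. This gives (a).

On this event, the $l$-th proposal of $i$ can be rejected only if the lane is among the first $l$ samples of its blocker. For distinct nonempty blockers these events are independent. For a regular blocker the probability is at most $b_l+o(1)$, where $b_l=1-(1-\hat p)^l$. Lanes with irregular blockers are sampled with probability $\bar o(1)$. Since $b_1\cdots b_{r'}=F_{r'}(b')$, we get (b).

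A blocked lane accepts the $l$-th proposal of $i$ only in two cases. Either it is not among the first $l$ samples of its blocker, or that blocker was matched to a hub in an earlier iteration. At most $O(k)$ blockers are matched to hubs in a slot, so the second case has probability $O(k/d)$. By Lemma 2(b),
$$\sigma_H\le\sum_{l=1}^sb_1\cdots b_{l-1}\,\pi_H(1-b_l)+\bar o(1)=(1-F)\pi_H+\bar o(1).\qquad∎$$

### 4.3 Draining a Group

**Lemma 4.** *Let $\mathcal S$ be a set of VOQs at output $j$ whose inputs have backlog $o(1)$ from time $t_0$ on. Suppose that from then on a Lipschitz function $V$ satisfies*
$$0\le V\le\sum_{\mathcal S}q_{ij}+o(1),\qquad V'\le I_j-c',$$
*where $c'>0$ is a constant. Then all VOQs in $\mathcal S$ have age $o(1)$ from time $t_0+2V(t_0)/c'+o(1)$ on.*

*Proof.* Let $\delta_n\to0$ bound the two $o(1)$ terms in the hypotheses. Then $I_j\le\exp(1-V/\delta_n)$. So $V$ falls at rate at least $c'/2$ until $V=O(\delta_n)$, and it stays that small. From then on,
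$$\int_t^{t'}I_j\ge c'(t'-t)-O(\delta_n).$$
By (1), each VOQ in $\mathcal S$ satisfies $q_{ij}'\le\lambda_{ij}-q_{ij}I_j/\delta_n$. After a further time $\tau$, its age is therefore $O(e^{-c'\tau/\delta_n}+\delta_n)$. Take $\tau\ge\sqrt{\delta_n}$. ∎

**Lemma 5.** *Suppose that a group has signal $o(1)$ from time $t_0$ on, or that $\rho'\le\rho_{r'}-\varepsilon$. Suppose that a hub of the group, and each of its reservoirs, has backlog at most $D$ at time $t_0$. Then these backlogs never exceed $3D/\varepsilon+o(1)$. All VOQs at these ports have age $o(1)$ from time $t_0+8D/\varepsilon^2+o(1)$ on.*

*Proof.* We first show that $Q_i'\le-\varepsilon/2+\bar o(1)$ whenever a reservoir has $Q_i\ge\delta$.

Suppose that $\sum_wB_w\le\delta\varepsilon^2/4$. A regular blocker has $q_w\le2B_w/\varepsilon$. So the lanes that have regular blockers and are not free are sampled with probability at most $\varepsilon/2$. Lemma 3(a) gives the claim.

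Otherwise the signal is not $o(1)$, so $\rho'\le\rho_{r'}-\varepsilon$. At some hub, the VOQs of this group's blockers total $\Omega(1/k)$, and their sampling probabilities total $\Omega(\sqrt d/k)$. By (2), an empty VOQ at that hub is served at a rate below $v/d$. Hence all blockers of the group are nonempty at almost every such time. Lemma 3(b) gives
$$Q_i'\le\rho'-1+F_{r'}(\rho')+\bar o(1)\le-\varepsilon+\bar o(1).$$

Thus the reservoirs have backlog $o(1)$ after a time $2D/\varepsilon+o(1)$. By then the hub's backlog is at most $3D/\varepsilon+o(1)$. Now apply Lemma 4 at the hub and at each lane, with $c'=\varepsilon$ and $V$ equal to the backlog of that output. ∎

Call a group *idle* if all VOQs at its hubs and reservoirs have age $o(1)$. An idle group contributes $o(1)$ to every signal. By Lemma 5, it stays idle as long as its own signal is $o(1)$.

### 4.4 Stability

**Theorem 1.** *For all large $n$, QPS-r is stable on the pattern*

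*(I) at every load up to $1-\varepsilon$, if $r<s$;*

*(II) at every load up to $\rho_{s+1}-\varepsilon$, and in particular at load $\rho$, if $r>s$.*

*Proof.* By Fact 1, we may assume $\rho'\ge1/2$. Take a fluid solution with initial ages at most 1. We claim that all ages are $o(1)$ at time $T$.

By Fact 3, the solution is tame from time $2/\varepsilon$ on. At time $t_0=3/\varepsilon$, every backlog is at most $4/\varepsilon$. Private VOQs and the blockers' lane VOQs have age $o(1)$ by tameness. Lemma 5 covers all other VOQs, provided that its first hypothesis holds. It holds whenever $\rho'\le\rho_{r'}-\varepsilon$.

It remains to show that all signals are $o(1)$ from time $t_0$ on, when $r<s$ and $\rho'>\rho_r-\varepsilon$. Choose $\beta_+\in(\beta,\chi c)$. A hammer's private VOQ has arrival rate at least $r\chi c$. It therefore grows at a rate bounded away from zero while its sampling probability is below $\beta_+$. The length and arrival rate of the hammer's hub VOQ are $O(1/m)$. So after a time $o(1)$, every nonempty hammer samples its private output with probability at least $\beta_+$.

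Similarly, a reservoir's lane VOQs have total arrival rate above $1/4$. Their total service is at most $1/8$ while their sampling probability is below $1/(8s)$. So after a time $o(1)$, every nonempty reservoir samples a lane with probability at least $1/(9s)$.

Now suppose that the blockers' VOQs at a hub total at least $\delta v$. With probability $1-o(1)$, a nonempty one among them is proposed in the first iteration. Independently, with probability at least $(9s)^{-n}\beta_+^m$, no nonempty reservoir or hammer proposes to the hub in that iteration. When both events occur, a blocker is served. Since
$$(9s)^{-n}\beta_+^m/v\to\infty,$$
the total falls to $\delta v$ within a time $o(1)$, and never exceeds it again. All signals are thus $o(1)$, and the claim follows.

Let $\|q\|$ be the largest age in state $q$. By the claim and Lemma 1, if $L=\|q(0)\|$ is large then $\mathbf E\|q(\lfloor LT\rfloor)\|\le3L/4$. Outside a finite set of states, the expected decrease is thus at least a fixed multiple of the number of slots used. The multi-step Foster criterion [5, Theorem 2.2.4] gives positive recurrence. ∎

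## 5. Throughput Analysis for $r=s$

### 5.1 Preliminaries

From now on $r=s$ and $\rho'=\rho$, so $\omega=\hat p/(1-\hat p)$. We consider solutions that are tame from time 0, and in which all VOQs of hammers and blockers have initial age $o(1)$. For a bank of slope $g$, put $\gamma=F-g\ge0.9F$. For a hub $j$, we use the following notation:

- $Y_j$ is the total length of its reservoirs' VOQs at $j$.
- $U_j$ is the total length of its hammers' VOQs at $j$.
- $A_j$ is the mean age of the blockers' VOQs at $j$.
- $R_j$ is the probability that no reservoir proposes to $j$ in the first iteration.

**Lemma 6.** *At each hub and at all times, the ages of the hammers' VOQs differ from one another by $o(1)$. The same holds for the blockers' VOQs.*

*Proof.* Consider either family, and let $L$ be its size. By tameness, a member of age at least $\delta$ is sampled with probability at least $L^{-2/3}$. Let $\mu$ be the largest age, and $\nu$ the mean age, in the younger half of the family.

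While a member has age below $\mu-\delta$, inequality (2) shows that its age grows at rate $1-o(1)$. Since $\mu'\le1$, all ages stay above $\mu-2\delta$. In particular, $\nu\ge\mu-2\delta$.

While a member has age above $\nu+2\delta$, it is longer than every member of the younger half. By (1), it is then served at least as fast as their average. So all ages stay at most $\nu+2\delta$. ∎

By Lemmas 2 and 6, the blockers of a group satisfy
$$d\omega B_w=M+o(1),\qquad M=\omega v\sum_jA_j+o(1),\qquad dq_w\ge M-o(1),\tag{4}$$
where the sum is over the hubs of the groups that hold it. Regular blockers also satisfy $dq_w\le M+o(1)$.

Call a hub *closed* if, with probability at least $1-v/m$, it receives a first-iteration proposal from a hammer's VOQ that is longer than all blockers' VOQs there. A closed hub has $A_j'\ge1-1/m$.

**Lemma 7.** *Fix $\delta>0$. For large $n$, a hub is closed whenever $U_j\ge\delta$.*

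*Proof.* By (3), we can choose $\beta_1,\beta_2$ with $1-(1-c)^{1/s}<\beta_1<\beta_2<\beta$. For a hammer $i$ with private VOQ of length $y_i$, put $f_i=(y_i-\beta_1Q_i)^+$.

If $f_i>0$, the private VOQ is served at rate at least $1-(1-\beta_1)^s-\sigma_{ij}$. Hence $f_i'\le-c'+\sigma_{ij}$ for a constant $c'>0$. Since $f_i\le m^{-1/2}$, the sum $f=\sum_if_i$ satisfies
$$f'\le1-c'\sqrt m\,f.$$
So $f=O(m^{-1/2})$ after an initial time $o(1)$, during which $U_j=o(1)$.

If $U_j\ge\delta$, Lemma 6 gives $q_{ij}\ge\delta/(2m)$ for every hammer. This exceeds the length of every blocker's VOQ at $j$. A hammer that samples its private output with probability above $\beta_2$ then has $f_i=\Omega(1/m)$, so there are $O(\sqrt m)$ such hammers. The probability that no hammer proposes to $j$ in the first iteration is at most $\beta_2^{m-O(\sqrt m)}\le v/m$. ∎

Call a hub *quiet* if all hammers' and blockers' VOQs at it have age $o(1)$. Call it *sharp* on an interval if $A_j=o(1)$ at all times of the interval when it is not closed. A quiet hub is sharp. At a sharp hub, $A_j$ is nondecreasing up to an additive $o(1)$.

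### 5.2 Reservoirs Follow the Signal

A *follower* of slope $g$ is a Lipschitz function $Z\ge0$ such that
$$-\gamma\le Z'\le g,\qquad Z'=g\ \text{ when }Z<M,\qquad Z'=-\gamma\ \text{ when }Z>M.$$
One exists from any initial value, as a limit of Euler polygons.

**Fact 4.** *Let $Z_g$ and $Z_{g'}$ follow the same signal, with $g<g'$ and $Z_g\le Z_{g'}$ initially. Then $Z_{g'}-Z_g$ stays nonnegative and grows at rate at most $g'-g$.*

This holds because, whenever the two differ, either the upper one is above $M$ or the lower one is below $M$.

For a reservoir $i$ and a follower $Z$ of the same slope, put
$$z_w=dq_{iw},\qquad E_i=\frac1d\sum_w|z_w-Z|.$$
Then $|Q_i-Z|\le E_i+o(1)$.

**Lemma 8.** *Let $\varepsilon_1\ge0$ and $c'>0$ be constants. Suppose that $E_i\le\varepsilon_1+o(1)$ at the start of an interval. Suppose that at each time of the interval, either $Z\ge\varepsilon_1+c'$ or all hubs of the groups holding the group of $i$ are sharp. Then $E_i\le\varepsilon_1+o(1)$ throughout.*

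*Proof.* Fix a small $\delta_0>0$. By averaging, choose $\delta\in[\delta_0,2\delta_0]$ so that $|M-Z|$ lies within the error terms of (4) of the value $\delta$ only for a total time $o(1)$. We ignore those times. Put
$$\Phi=\frac1d\sum_w(z_w-Z-\delta)^+,\qquad\Psi=\frac1d\sum_w(Z-\delta-z_w)^+,\qquad a=b+g-Z'.$$
We have $1-F\le a\le1$, with $a=1-F$ if $Z<M$ and $a=1$ if $Z>M$.

*The bound on $\Phi$.* Let $H=\{w:z_w>Z+\delta\}$ and $\mu=|H|/d$. Then $\Phi'=\mu a-\sigma_H$. If $Q_i<\delta^2$, then $\mu\le\delta$ and so $\Phi'\le\delta$. Otherwise $\pi_H\ge\mu-o(1)$, since $H$ contains the longest lane VOQs. There are two cases.

- If $M<Z+\delta$, the lanes of $H$ with regular blockers are free. Lemma 3(a) gives $\sigma_H\ge\mu-\bar o(1)$.
- If $M>Z+\delta$, then $a=1-F$, all blockers are nonempty, and all lanes outside $H$ are blocked. Lemma 3(b) and (c) give $\sigma_H\ge(1-F)\pi_H-\bar o(1)$.

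In every case, $\Phi'\le\delta+\bar o(1)$.

*The bound on $\Psi$.* If $Z\le2\delta$, then $\Psi\le\delta$. So assume $Z>2\delta$. Now let $H=\{w:z_w<Z-\delta\}$ and $\mu=|H|/d$, so that $\Psi'=\sigma_H-\mu a$. Suppose first that $Q_i\ge\delta^2$. Then $\pi_H\le\mu$, and again there are two cases.

- If $M<Z-\delta$, then $a=1$, and the lanes outside $H$ with regular blockers are free. Lemma 3(a) gives $\sigma_H\le\pi_H+\bar o(1)$.
- If $M>Z-\delta$, the lanes of $H$ are blocked. Lemma 3(c) gives $\sigma_H\le(1-F)\pi_H+\bar o(1)$.

Suppose next that $Q_i<\delta^2$, so that $\mu\ge1-\delta$. If $M<Z-\delta$, then $a=1$ and $\Psi'\le\delta$. So let $M>Z-\delta$. As long as $E_i\le\varepsilon_1+c'/2$, such a small $Q_i$ forces $Z<\varepsilon_1+c'$. The holding hubs are therefore sharp.

By Lemma 6 and $M>\delta$, each blocker samples a hub that is not closed with probability $o(1)$. So in every component of the mixture $P_t$, each blocker is matched to a hub with probability $o(1)$. Now condition on the samples $w_1,\dots,w_s$ of $i$. With probability at least $b_1\cdots b_s-o(1)=F-o(1)$, every $w_l\in H$ is among the first $l$ samples of its blocker. Repeated lanes only increase this probability. Since $H$ is blocked, $\sigma_H\le1-F+o(1)$.

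Thus $\Psi'\le\delta+\bar o(1)$ whenever $\Psi>\delta$. Combining the bounds gives
$$E_i\le\Phi+\Psi+\delta\le\varepsilon_1+O(\delta)+o(1).$$
For small $\delta_0$, this also shows that $E_i$ never reaches $\varepsilon_1+c'/2$. ∎

### 5.3 When Is a Hub Congested?

Call a reservoir's hub VOQ *long* if its length exceeds $3T/m$. A long VOQ is longer than every hammer's and blocker's VOQ at the hub. The VOQs that are not long contribute only $O(1/n)$ to $Y_j$.

Let $W_j=U_j+o(1)$ be the total length of the hammers' and blockers' VOQs at $j$. One of them is served whenever $j$ gets first-iteration proposals, none of which is from a reservoir. Hence
$$W_j'\le u-R_j+I_j+o(1).\tag{5}$$

**Lemma 9.** *(a) Suppose that at each time from $t_0$ on, either $Y_j=o(1)$ or $R_j\ge u+c'$, where $c'>0$ is a constant. Then hub $j$ is quiet from time $t_0+O(U_j(t_0))+o(1)$ on. If it is quiet at $t_0$, it stays quiet.*

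*(b) Let $Z^*$ be the running maximum of a follower $Z$ since $t_0$. Suppose that hub $j$ is quiet at $t_0$, with $Y_j(t_0)\le(1-F/2)Z(t_0)+o(1)$. Suppose that from then on $Z\ge(1-\eta)Z^*-o(1)$, and $|Q_i-Z|\le\eta Z+o(1)$ for all its reservoirs. Then the hub stays quiet, and*
$$Y_j\le\max\{Y_j(t_0),(1-F)(1+\eta)Z^*\}+o(1)\le(1-F/4)\min_iQ_i+o(1).\tag{6}$$

*Proof.* For (a), let $\delta_n$ bound the $o(1)$ in the hypothesis, and put $V=W_j+\min(Y_j,\delta_n)$. If $Y_j>\delta_n$, then (5) gives $V'\le I_j-c'/2$. Otherwise $V$ is the backlog of the hub, so $V'\le I_j-\varepsilon$. Apply Lemma 4.

For (b), suppose that $Y_j\ge\delta$ and $Y_j\ge(1-F)\max_iQ_i$. A long VOQ is then proposed in the first iteration with probability at least
$$1-e^{F-1}-o(1)\ge1-1/e-F/2-o(1).$$
This exceeds the arrival rate $1-1/e-\gamma$ of $Y_j$, which proves the first inequality in (6). The second follows from $1-F/2\le(1-F/4)(1-\eta)^2$.

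By (6), either $Y_j=o(1)$, or every reservoir has $p_{ij}=o(1)$ and
$$R_j\ge e^{F/4-1}-o(1)\ge u+\eta.$$
So (a) applies. ∎

The next lemma fixes our last constant, $\varepsilon_0$.

**Lemma 10.** *There is a constant $\varepsilon_0\in(0,\zeta/2)$ with the following property. Suppose that at time $t_0$ hub $j$ is quiet, $Y_j\le(1-F/4)\min_iQ_i+o(1)$, and $g_1/2\le Z\le T$. Consider an interval starting at $t_0$ on which $Z\ge\zeta$, $M\le\zeta/2$, and $E_i\le\varepsilon_0+o(1)$ for all reservoirs of $j$. On this interval:*

*(a) the hub is sharp;*

*(b) $A_j\ge\zeta$ whenever $Z\le2\zeta$;*

*(c) when $Z=\zeta$, the hub and its reservoirs have backlog at most $5\kappa T$.*

*Proof.* In this proof, the constants in $O(\varepsilon_0)$ do not depend on $\varepsilon_0$. We have $Z'=-\gamma$. Put $x=\sum_ip_{ij}$, summed over the reservoirs of $j$. Then $R_j=e^{-x}+o(1)$.

For each reservoir, all but a fraction $O(\varepsilon_0)+\bar o(1)$ of the lanes are free. By Lemma 3(a), its first proposal is rejected with probability $O(\varepsilon_0)+\bar o(1)$. Up to errors of this size, therefore,
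$$Q_i'=-\gamma,\qquad Y_j'=(1-1/e-\gamma)-(1-e^{-x}).$$
Now differentiate $x=\sum_iq_{ij}/Q_i$, using $Q_i=Z+O(\varepsilon_0)$ and $\sum_i|q_{ij}'|\le2$. With $y=1-x$, we obtain
$$y'=-\frac{(e^y-1)/e-\gamma y}{Z}+O(\varepsilon_0)+\bar o(1).\tag{7}$$

Since $\gamma<0.308$, the numerator is at least $y/20$ for $y\ge0$. It is at most $y/20$ for $-\kappa\le y\le0$. Initially $F/4-o(1)\le y\le1$. For small $\varepsilon_0$, it follows that
$$-\kappa\le y\le\bigl(Z/Z(t_0)\bigr)^{1/7}+\kappa/2.\tag{8}$$
Moreover, while $y\ge\kappa$, it falls at a rate bounded away from zero, up to $\bar o(1)$.

The equation $e^{-x}=u$ holds at $y^*=\ln(1+e\kappa)>2\kappa$. Let $t_j$ be the first time at which $y=y^*$, or the end of the interval if there is none. Fix $\tau>0$.

Before $t_j-\tau$, the difference $R_j-u$ is bounded below by a positive constant. The hub is then quiet, by Lemma 9(a). After $t_j+\tau$, the difference $u-R_j$ is bounded below by a positive constant. A hammer is served only if no long VOQ is proposed in the first iteration, so $U_j'\ge u-R_j-o(1)$. By Lemma 7, the hub is closed from $t_j+2\tau$ on. In between, $A_j\le3\tau+o(1)$. Since $\tau$ is arbitrary, (a) follows.

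By (8) and the choice of $\zeta$, the time $t_j$ comes before $Z$ falls to $3\zeta$. This gives (b).

Finally, (8) gives $R_j\ge1/e-\kappa$. We also have $I_j=o(1)$ when $U_j\ge\kappa$. So (5) yields $W_j\le3\kappa T$. When $Z=\zeta$, both $Y_j$ and each $Q_i$ are at most $2\zeta$. This proves (c). ∎

### 5.4 Instability

**Theorem 2.** *For all large $n$, QPS-s is unstable under $\Lambda$.*

*Proof.* Let $\alpha_n\to0$ be a positive sequence, to be fixed in Step 3. Call a real state *good* for a team if it satisfies three conditions.

- **(G1)** It is tame, and all ages are at most $2T$.
- **(G2)** Every VOQ that is not at a reservoir of this team has age at most $\alpha_n$.
- **(G3)** Each group of the team has numbers $Z_g\in[g,2g]$, with $0\le Z_{g'}-Z_g\le2(g'-g)$ for $g<g'$. In its bank of slope $g$, every reservoir has $E_i\le\varepsilon_0$ relative to $Z_g$, and every hub has $Y_j\le(1-F/2)Z_g$.

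We make the following claim, which we prove shortly.

**Claim.** *A fluid solution that starts in a good state for one team reaches, by time $T$, a state $C\tilde q$ with $2\le C\le T$. Here $\tilde q$ is good for the other team, and so is every state within a distance of $\tilde q$ that does not depend on the solution. Until then, the total backlog is bounded away from zero.*

The good states form a compact set. Start the switch at $L$ times a good state. By the claim and Lemma 1, with probability $1-O(L^{-1/3})$ it reaches $L'$ times a good state, for some $L'\ge2L$, without emptying. We repeat this argument using the strong Markov property. For large $L$, the failure probabilities sum to less than 1. So with positive probability the switch never empties.

Such a starting state is reachable from the empty state. Let each reservoir of the first team keep one packet for its hub, replaced whenever it leaves, and sample only its hub. Meanwhile, let each of its lane VOQs receive $\lfloor Lg/d\rfloor$ packets. All this has positive probability. Hence the empty state is transient.

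We now prove the claim. By symmetry, suppose that the initial state is good for $G_1,\dots,G_K$.

**Setup.** Start a follower for each bank of this team from the value $Z_g$ in (G3). Its *deficit* is $Z_g(0)+gt-Z_g(t)$. The deficit is nondecreasing. It grows at rate at most $F$, and not at all while $M>T$.

As long as the deficit is at most $\eta g$, we have $Z_g\ge g_1/2$ and $Z_g\ge(1-\eta)Z_g^*$. Lemmas 8 and 9(b) then show that the hubs of the bank are quiet and satisfy (6).

Put $t_1=0$. Using the followers of $G_\ell$, define
$$t_\ell'=t_\ell+\frac{Z_{g_\ell}(t_\ell)-2\zeta}{F-g_\ell},\qquad t_\ell''=t_\ell+\frac{Z_{\bar g}(t_\ell)-\zeta}{F-\bar g},\qquad t_{\ell+1}=t_\ell''+g_0.$$
Since $Z_g(t)\le g(2+t)$, we have $2+t_{K+1}\le T$ and $t_\ell'-t_\ell\le2Tg_\ell/F$.

Suppose that the deficits of $G_\ell$ are at most $\eta g$ at time $t_\ell$, and that its signal is at most $\zeta/2$ afterwards. Then its followers fall at full rate to below $\zeta$, and stay below $\zeta$. Three things follow.

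- **(R1)** *Its hubs are sharp on $[t_\ell,t_\ell'+\zeta]$.* All followers are at least $\zeta$ on this interval, so Lemmas 8 and 10(a) apply.
- **(R2)** *Every group it holds has signal above $T$ on $[t_\ell',t_\ell'']$.* By Fact 4, adjacent followers differ by at most $\zeta$. So at each such time, some follower lies in $[\zeta,2\zeta]$. By Lemma 10(b) and (4), its bank contributes at least $\omega vk\zeta-o(1)>T$.
- **(R3)** *If its own signal is $o(1)$, it is idle from $t_{\ell+1}$ on.* By Lemmas 10(c) and 5, its hubs and reservoirs have backlog at most $16\kappa T/\varepsilon$ at time $t_\ell''$. Lemma 5 then needs a time $128\kappa T/\varepsilon^3+o(1)<g_0$.

**Step 1: the groups $G_1,\dots,G_{K-1}$ drain in turn.** Let $t^*$ be the first time at which a deficit of $G_K$ reaches $\eta g$. We argue up to time $\min(t^*,t_K)$.

The hubs of $G_K$ are quiet. So $G_1'$ stays idle, and then so do $G_2',\dots,G_K'$.

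We show by induction on $\ell$ that the deficits of $G_\ell$ are at most $\eta g/2$ up to $t_\ell$, and that its signal is $o(1)$ from $t_\ell$ on. The second statement follows from (R3) for the earlier groups. By (R2), the deficits can grow only on the intervals $[t_h,t_h']$ and $[t_h'',t_{h+1}]$ with $h<\ell$. They are therefore at most
$$FK\bigl(2Tg_{\ell-1}/F+g_0\bigr)\le3KT\theta g_\ell=\eta g_\ell/2.$$
This completes the induction, and shows that $t^*>t_K$.

The deficit bound also gives $t_{\ell+1}-t_\ell\ge\bar g(1+t_\ell)$. By the choice of $K$,
$$D:=t_{K+1}-t_K\ge4.$$

**Step 2: $G_K$ fills the other team.** Now let $t^*$ be the first time after $t_K$ at which the signal of $G_K$ reaches $\zeta/2$. We argue up to time $\min(t^*,t_{K+1})$. Start the followers of the second team from zero at time $t_K$.

By (R1) and (4), the signal of $G_1'$ is nondecreasing up to $o(1)$ on $[t_K,t_K']$. The same is then true of its followers, which never exceed the running maximum of the signal and never fall while below the signal. By (R2), they rise at rate $g$ on $[t_K',t_K'']$. Afterwards they lose at most $g_0$. Hence $Z_g\ge(1-\eta)Z_g^*-o(1)$ throughout.

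The holding hubs are sharp until $t_K'+\zeta$, and from then on $Z_g\ge g_1\zeta$. Lemma 8, with $\varepsilon_1=0$, gives $E_i=o(1)$. By Lemma 9(b), the hubs of $G_1'$ are quiet. The same argument now applies to $G_2',\dots,G_K'$ in turn, because their additional holding hubs are quiet.

Since the hubs of $G_K'$ are quiet, $G_1,\dots,G_{K-1}$ stay idle. So the signal of $G_K$ is $o(1)$, and $t^*>t_{K+1}$. By (R3), the whole first team is idle at time $t_{K+1}$.

**Step 3: the errors do not accumulate.** Steps 1 and 2 work for any sequence $\alpha_n\to0$, but their error terms may depend on it. We now bound the final ages independently of $\alpha_n$.

For large $n$, every hub of the second team has $R_j\ge u+\eta$ on $[t_{K+1}-1,t_{K+1}]$. On this interval, its $U_j$ is below any prescribed constant. So are the backlogs in $G_1,\dots,G_{K-1}$. These statements contain no error terms.

Apply Lemma 9(a) to the hubs of the second team. Then apply Lemma 5 to $G_1,\dots,G_{K-1}$ in turn, and finally to $G_K$ from time $t_K''$, as in (R3). At time $t_{K+1}$, every VOQ that is not at a reservoir of the second team has age $o(1)$. This bound does not involve $\alpha_n$, and we define $\alpha_n$ to be this bound.

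**Step 4: rescaling.** Put $C=D/2\ge2$ and $\tilde q=q(t_{K+1})/C$. At time $t_{K+1}$, the followers of the second team satisfy
$$gD/2\le g(t_K''-t_K')-g_0\le Z_g\le gD.$$
By Fact 4, they also satisfy $0\le Z_{g'}-Z_g\le(g'-g)D$. So the numbers $Z_g/C$ are as required in (G3).

Moreover, $E_i=o(1)$, and (6) gives $Y_j\le(1-3F/4)Z_g$. In $\tilde q$, all ages are at most $3T/2$, and those in (G2) are at most $\alpha_n/2$. The tameness bounds hold with a factor 2 to spare. Thus every condition on the state holds with a uniform margin.

Finally, the top bank of $G_K$ has $Z\ge\zeta$ until $t_K''$, and the second team has $Z\ge g_1$ afterwards. So the total backlog stays bounded away from zero. This proves the claim. ∎

We can place several patterns on disjoint sets of ports. They then evolve as independent aperiodic Markov chains, so the switch is stable if every block is stable, and unstable if some block is. Theorems 1 and 2 give the following.

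**Corollary 1.** *For every $s_{\max}\ge2$ and $\varepsilon>0$, there is a pattern of independent Bernoulli arrivals on which QPS-1 is stable at every load up to $1-\varepsilon$, while each QPS-s with $2\le s\le s_{\max}$ is unstable at some load below $\rho_s+\varepsilon$. In particular, no throughput guarantee for QPS-s that holds for all switch sizes can exceed $\rho_s$.*

**Corollary 2.** *For every finite set $S\subset\{2,3,\dots\}$, there is admissible independent Bernoulli traffic under which QPS-r is unstable for every $r\in S$ and stable for every $r\notin S$.*

For Corollary 1, normalize each block to load 1. For Corollary 2, use one block $\Lambda$ for each $s\in S$.

## 6. Related Work

**Queue-proportional switching.** QPS was introduced in [2], and QPS-r and its 50% guarantee in [1]. Later work developed batch and sliding-window versions [6] and an application to optical data-center networks [7]. These later papers evaluate throughput by simulation. We know of no earlier example in which an extra iteration destabilizes QPS-r. Maximum-size matching can be unstable under admissible Bernoulli traffic [8], but that result does not compare two algorithms with nested matchings.

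**Non-monotone stability.** Stability is known to be non-monotone in the parameters of multiclass networks [9, 10] and of adaptive packet routing [11]. In those systems, work passes through several queues. In a switch each packet is served once, and the arrivals to a VOQ do not depend on the scheduler. Our example acts only through the sampling probabilities and the accepting rule.

**Techniques.** Two subsystems that alternately starve each other go back to Lu and Kumar [12] and to Rybko and Stolyar [13]. Spreading traffic over many queues to manipulate a length-based priority appears in the multihop MaxWeight example of Bramson, D'Auria and Walton [14]. We use fluid limits in the manner of Dai [15] and Meyn [16], and treat discontinuous drifts as Gast and Gaujal do [17]. What is specific to QPS-r is the use of hammers, which turn the number of iterations into an exponentially large change in the service left for short queues.

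## 7. Conclusion

The stability regions of the algorithms QPS-r are not nested. On sufficiently large switches with independent Bernoulli arrivals, a second iteration can turn stability up to 99% load into instability below 70%. Any finite set of iteration counts greater than 1 can be exactly the set that fails. An improvement of the guarantee in [1] can therefore reach at most $\rho_r$ for $r\ge2$, and cannot rely on QPS-r inheriting the stability of QPS-1. We do not know the smallest switch on which an extra iteration causes instability.

## Appendix A. Proof of Lemma 1

The queue-length process is the sum of its initial value, its accumulated expected increments, and a martingale with bounded increments. By Kolmogorov's inequality, the martingale stays within $L^{2/3}$ of zero for $LT$ slots, with probability $1-O(L^{-1/3})$.

Take any sequence of paths with this property, with $L\to\infty$. By the Arzelà–Ascoli theorem, there is a subsequence along which both the scaled paths and the integrals $\int_0^tP^{q(\lfloor L\tau\rfloor)}\,d\tau$ converge uniformly. Let $q(t)$ be the limiting path, and let $P_t$ be the derivative of the limiting integral.

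For every $\delta'>0$, the law $P_t$ lies in the closed convex hull of $\{P^x:|x-q(t)|<\delta'\}$. Since there are finitely many outcomes, it is a mixture of limit points of $P^x$ as $x\to q(t)$. The scaled martingale vanishes, so the limit is a fluid solution that starts in $\mathcal K$. Hence, for large $L$, no such path can be farther than $\delta$ from all these solutions. ∎

## Appendix B. Proof of Fact 2

Comparing factors shows that $F_{r+1}<F_r$ on $(0,1)$. Since $x+F_r(x)$ is increasing, $\rho_r$ is strictly increasing in $r$.

Now fix $r\ge2$, and put $y=(1-\rho_r)/\rho_r<1$ and $x=\rho_r(r-1)/r$. From $1-\rho_r=F_r(\rho_r)\le\rho_r^{\,r}$ we get $y(1+y)^{r-1}\le1$. Hence
$$ry^2<y+(r-1)y^2\le1.$$
By concavity, $(1-\rho_r)^{(r-1)/r}\le1-x$. Comparing factors again gives $F_{r-1}(x)\le F_r(\rho_r)/\rho_r=y$. Therefore
$$x+F_{r-1}(x)\le x+y=1+\rho_r\bigl(y^2-1/r\bigr)<1.$$
So $\rho_{r-1}>x$, which says that $\rho_{r-1}/(r-1)>\rho_r/r$. ∎
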